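# How Much Faster Can Non-Uniform Diffusion Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform diffusion models let different parts of the data diffuse at different speeds. We ask how many sampling steps this can save over the best uniform model for the same data. Both models use exact denoisers and must bring the variational bound within $\varepsilon$ nats of its continuous-time value. Let $d$ be the dimension and $L$ the logarithmic range of the signal-to-noise ratio. For $\varepsilon=1$ and $\log d\lesssim L\lesssim\sqrt d$, we prove that the largest possible speed-up is of order $Ld^{1/3}$. The upper bound covers every bounded distribution and every matrix-valued schedule, and a two-scale model attains it. We also find the dependence on larger tolerances and the answer when a step is charged by its number of active coordinates. For log-concave data the step speed-up is only $O(L)$. The main tool is a dimension-free inequality that limits how abruptly a denoising error can fall.

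## 1. Introduction

A diffusion model generates data by removing noise in a sequence of steps [2, 3], and the length of this sequence is its main computational cost. In the standard, uniform construction, all coordinates have the same signal-to-noise ratio (SNR) at every step.

Batzolis, Stanczuk, Schönlieb and Etmann [1] dropped this restriction and derived a likelihood-weighted objective for the resulting *non-uniform* models. Their multi-scale model sampled 4.4 times faster than its uniform counterpart, because most of its steps act on few coordinates. They predicted larger gains with more scales. Later work learned non-uniform schedules from data [5, 6], analysed them for Gaussian data [7, 8], and developed error bounds and design criteria for matrix-valued schedules [9].

Uniform models are better understood. Their discretization error is a functional of the minimum mean-square error (MMSE) curve [4, 10, 11]. Wainwright [12] bounds it by the *denoising growth complexity* and quantifies the gain from optimizing a scalar time grid. To our knowledge, no previous result bounds, for arbitrary data, the further gain from passing to the best matrix-valued schedule.

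In this work we determine the largest such gain. This requires a lower bound that holds for all paths through the cone of SNR matrices, and that can be compared with the cost of the uniform path for the same distribution.

**Our contributions are the following.**

1. We prove that, for tolerances $1\le\varepsilon\le d$, non-uniform diffusion divides the number of steps by at most $CL\min\{d^{1/3},\sqrt{d/\varepsilon}\}$.
2. We construct data that attain this bound up to a constant. In a narrow window around $\varepsilon=d^{1/3}$, the construction loses a factor $\sqrt{\log d}$.
3. We show that the largest speed-up is of order $L\sqrt{d/\varepsilon}$ when only active coordinates are charged.
4. We prove a slope inequality for the MMSE. For bounded data it improves the entropy bound $H^2$ of [11] to $H^{3/2}$, and this exponent is optimal.
5. We show that log-concave data allow a step speed-up of at most $CL$.

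## 2. Notation

- **Data.** $X$ is a bounded random vector in $\mathbb R^d$. The final SNR is $\gamma_*>0$, and
$$\tau=\operatorname{tr}\operatorname{Cov}X,\qquad L=\ln(e+\gamma_*\tau).$$
- **Noisy observations.** For $\Gamma\succeq0$, let $Y_\Gamma=\Gamma X+\Gamma^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Write
$$D_\Gamma=\mathbb E[X|Y_\Gamma],\quad \Sigma_\Gamma=\operatorname{Cov}(X|Y_\Gamma),\quad M(\Gamma)=\mathbb E\Sigma_\Gamma,\quad I(\Gamma)=I(X;Y_\Gamma).$$
- **Three functionals.**
$$J(\Gamma)=I(\Gamma)-\tfrac12\operatorname{tr}(\Gamma M(\Gamma)),\quad K(\Gamma)=\mathbb E\operatorname{tr}[(\Gamma\Sigma_\Gamma)^2],\quad F(\Gamma)=\mathbb E|\Gamma^{1/2}(X-D_\Gamma)|^4.$$
We set $I_*=I(\gamma_*\mathrm{Id})$, $J_*=J(\gamma_*\mathrm{Id})$ and $K_*=\sup_{0\preceq\Gamma\preceq\gamma_*\mathrm{Id}}K(\Gamma)$. The quantity $J_*$ is the denoising growth complexity of [12] over the whole SNR range.
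- **Conventions.** Information is measured in nats. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## 3. Methods

### 3.1 Background: schedules and the variational gap

Consider a non-uniform model with linear drift. In a pixel or wavelet basis, its state is $x_t^i=\alpha_t^ix_0^i+\sigma_t^i\xi^i$. After rescaling, this is $Y_\Gamma$ with $\Gamma=\operatorname{diag}((\alpha_t^i/\sigma_t^i)^2)$.

A *schedule* with $N$ steps is a deterministic sequence
$$0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_N=\gamma_*\mathrm{Id}.$$
The matrices need not commute. The schedule is *uniform* if all of them are multiples of the identity.

Put $\Delta_k=\Gamma_{k+1}-\Gamma_k$. In the generative direction, the exact chain starts at $Y_0=0$ and follows
$$Y_{k+1}=Y_k+\Delta_k^{1/2}O_k,\qquad O_k=\Delta_k^{1/2}X+\xi_k,\tag{1}$$
with independent standard Gaussian $\xi_k$. The sampler replaces $X$ in (1) by a denoiser $\hat x_k(Y_k)$. This is the ancestral DDPM sampler with the posterior variance of [2].

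Let $\mathbb P$ and $\mathbb Q$ be the laws of $O=(O_0,\dots,O_{N-1})$ under the exact chain and the sampler. The statistic $Y_N$ is sufficient for $X$, so splitting $\mathbb E\ln(p(O|X)/q(O))$ gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\sum_k\mathbb E|\Delta_k^{1/2}(X-\hat x_k(Y_k))|^2-I_*.\tag{2}$$
The sum is the discrete-time form of the likelihood-weighted objective of [1]. It is minimized by $\hat x_k=D_{\Gamma_k}$, which we use from now on. The minimum of (2) is the *gap*
$$\mathcal G=\sum_{k<N}B_k,\qquad B_k=\tfrac12\operatorname{tr}(\Delta_kM(\Gamma_k))-I(\Gamma_{k+1})+I(\Gamma_k)\ge0.\tag{3}$$
The gap is the excess of the negative evidence lower bound over its continuous-time value. It also bounds the KL divergence from the law of $Y_N$ to that of the sampler's output.

Let $N_{\rm u}(\varepsilon)$ and $N_{\rm nu}(\varepsilon)$ be the least numbers of steps that achieve $\mathcal G\le\varepsilon$, over uniform schedules and over all schedules respectively. Both minima may use full knowledge of the data distribution.

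To account for cheaper steps, define the *work* of a schedule as $W=\sum_{k=1}^N\operatorname{rank}\Gamma_k$, the total number of active coordinates. Define $W_{\rm u}(\varepsilon)$ and $W_{\rm nu}(\varepsilon)$ in the same way. Then $W_{\rm u}=dN_{\rm u}$.

### 3.2 The largest speed-up

**Theorem 1.** *For every $X$, every $\gamma_*$ and every $1\le\varepsilon\le d$,*
$$\frac{N_{\rm u}(\varepsilon)}{N_{\rm nu}(\varepsilon)}\le CL\min\Big\{d^{1/3},\sqrt{d/\varepsilon}\Big\},\qquad \frac{W_{\rm u}(\varepsilon)}{W_{\rm nu}(\varepsilon)}\le CL\sqrt{d/\varepsilon}.$$
*For $0<\varepsilon<1$, the first ratio is at most $C(L+\ln(1/\varepsilon))(d/\varepsilon)^{1/3}$.*

**Theorem 2.** *Let $d$ be sufficiently large, $5\ln d\le\Lambda\le\sqrt d/32$ and $1\le\varepsilon\le d$.*

*(a) There are a finitely supported $X$ and a $\gamma_*$ with $L\le\Lambda$ such that*
$$\frac{N_{\rm u}(\varepsilon)}{N_{\rm nu}(\varepsilon)}\ge \frac{c\Lambda}{\kappa}\min\Big\{d^{1/3},\sqrt{d/\varepsilon}\Big\}.$$
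*Here $\kappa=\sqrt{\ln d}$ if $d^{1/3}/\ln d<\varepsilon<d^{1/3}\ln d$, and $\kappa=1$ otherwise.*

*(b) There are a finitely supported $X$ and a $\gamma_*$ with $L\le\Lambda$ such that $W_{\rm u}(\varepsilon)/W_{\rm nu}(\varepsilon)\ge c\Lambda\sqrt{d/\varepsilon}$.*

The proofs are in Appendices A.4 and A.7.

The exponent has a simple informal explanation. Suppose that $\varepsilon=1$ and that the data carry $H$ nats. A uniform model needs at most about $LH$ steps. Any model needs about $H^2/d$ steps, because a Gaussian step in $d$ dimensions cannot carry much information at low cost. Any model also needs about $\sqrt H$ steps, because denoising transitions cannot be arbitrarily sharp. The ratio is largest when these two obstacles balance, at $H=d^{2/3}$.

### 3.3 A lower bound for every schedule

A geometric uniform schedule needs $O(L+LJ_*/\varepsilon)$ steps [12]. Theorem 1 therefore follows from lower bounds in terms of the same quantity $J_*$.

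**Theorem 3.** *Every schedule satisfies*
$$J_*^2\le I_*^2\le W\mathcal G\le dN\mathcal G\qquad\text{and}\qquad J_*\le CNd^{1/3}\,\mathcal G^{2/3}(1+\mathcal G)^{1/3}.$$

The proof is in Appendix A.4. The second bound is the main one, and it rests on the following inequality for the slope $K$ of the MMSE.

**Theorem 4.** *For every $\Gamma\succeq0$,*
$$K(\Gamma)^2\le56\,J(\Gamma)\max\{F(\Gamma),F(\Gamma/2)\}.$$

The proof is in Appendix A.2. Writing $m(\gamma)=\operatorname{tr}M(\gamma\mathrm{Id})$, we obtain a consequence for discrete data.

**Corollary 1.** *If $X$ is discrete, with mass function $p$ and entropy $H$, then*
$$\gamma^2|m'(\gamma)|\le C\sqrt H\,\big(1+\|\ln p(X)\|_2\big).$$
*For laws with at most $2^h$ atoms, $h\ge1$, this is at most $Ch^{3/2}$, and the exponent $3/2$ is optimal.*

Aghapour, Bayraktar and Zhang [11, Theorem 1] bound the left side by a constant times $H^2$ when $\ln p(X)$ is sub-exponential about its mean. Under that assumption, Corollary 1 gives order $H^{3/2}$ for large $H$. Its proof is in Appendix A.7.

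### 3.4 Log-concave data

The polynomial gain in steps disappears under log-concavity.

**Theorem 5.** *If $X$ is log-concave and $\varepsilon\ge1$, then $N_{\rm u}(\varepsilon)\le CL\,N_{\rm nu}(\varepsilon)$.*

The proof is in Appendix A.5.

## 4. Extremal examples

Fix integers $b,\ell,n$ and put $h=b\ell$. Let $\omega=(\omega_{ji})_{j\le\ell,\,i\le b}$ be a uniform array of signs. We store $\omega$ twice:
$$X=\big(2^{-\ell}v(\omega),\ u(\omega),\ 0\big)\in\mathbb R^n\times\mathbb R^h\times\mathbb R^{d-n-h},\qquad u(\omega)_{ji}=2^{-j}\omega_{ji}.$$
The block $u$ displays the signs at $\ell$ different amplitudes. The block $v$ is a faint codeword of an error-correcting code.

A uniform model meets the signs first and must resolve them gradually. A non-uniform model can amplify the codeword while keeping $u$ hidden. The denoiser of a good code behaves like that of a low-SNR Gaussian until a short transition [14], after which it knows all of $\omega$. The block $u$ then takes one step. Xun and Price [13] use narrow transitions of random codebooks to make sampling hard. Here such a transition makes sampling cheap.

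**Proposition 1.** *Let $b\ge24$, let $h=b\ell$ be sufficiently large, and let $n\ge h$, $d\ge n+h$ and $\varepsilon\ge1$. There are a code $v$ and a final SNR with $\gamma_*\tau\le C4^\ell h^2$ such that:*

*(i) $N_{\rm u}(\varepsilon)\ge ch\ell/\varepsilon$ and $J_*\ge ch$;*

*(ii) some schedule has $\mathcal G\le\varepsilon$, activates only the first $n$ coordinates before its last step, and has*
$$N\le C\left(1+\frac{h^2}{n\varepsilon}+\min\left\{\frac{\sqrt h}{\varepsilon}+\sqrt{\ln h},\ \frac{\sqrt{h\ln h}}{\varepsilon}\right\}\right).$$

The proof is in Appendix A.6. At $\varepsilon=1$, the two choices used for Theorem 2 give the following orders of magnitude.

| Cost | $h$ | $n$ | Uniform, at least | Non-uniform, at most |
|---|---|---|---|---|
| Steps | $d^{2/3}$ | $d/4$ | $Ld^{2/3}$ | $d^{1/3}$ |
| Work | $d^{1/2}$ | $h$ | $Ld^{3/2}$ | $d$ |

The Haar transform is orthogonal, so in the first row the codeword can occupy the approximation coefficients of a one-level transform. The resulting model has the two-scale structure of [1]. These distributions are built to be extremal and are not meant to resemble natural images.

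## 5. Conclusions and future work

At a tolerance of one nat, non-uniform diffusion can reduce the number of steps by a factor of order $Ld^{1/3}$, and by no more. At a constant tolerance per coordinate, the largest factor is of order $L$, for both steps and work. Under log-concavity the step speed-up is at most of order $L$ already at one nat.

These results concern the variational gap of the ancestral sampler with a deterministic schedule. The lower bounds do not apply to the error of the final sample alone. They also do not cover learned variances, higher-order solvers or state-dependent schedules, where the answer may differ. We do not know whether the factor $\varepsilon^{-1/3}$ is needed as $\varepsilon\to0$, or whether Theorem 5 is sharp.

## References

1. G. Batzolis, J. Stanczuk, C.-B. Schönlieb, C. Etmann. Non-uniform diffusion models. arXiv:2207.09786, 2022.
2. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
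3. Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
4. D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.
5. S. Sahoo, A. Gokaslan, C. De Sa, V. Kuleshov. Diffusion models with learned adaptive noise. NeurIPS, 2024.
6. P. Liu, Z. M. Li, X. Cheng. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512, 2026.
7. F. Guth, S. Coste, V. De Bortoli, S. Mallat. Wavelet score-based generative modeling. NeurIPS, 2022.
8. Q. Sun, H. V. Poor, W. Zhang. A Gaussian perspective for distributional discrepancy in generative diffusion models. arXiv:2601.13602, 2026.
9. T. Pang, Z. Shen, R. Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.
10. G. Reeves, H. Pfister. Information-theoretic proofs for diffusion sampling. ISIT, 2025.
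11. A. Aghapour, E. Bayraktar, Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.
12. M. J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
13. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
14. N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. IEEE Trans. Inf. Theory, 2010.
15. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
16. G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. ISIT, 2018.
17. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.
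18. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
19. Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. GAFA, 2021.
20. Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.
21. M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory, 2006.

## A. Proofs

### A.1 Calculus of the Gaussian channel

We use the following standard facts [15, 16]. The function $I$ is concave on the positive semidefinite cone, and for $\Delta\succeq0$,
$$\nabla I(\Gamma)=\tfrac12M(\Gamma),\qquad \frac{d}{dt}M(\Gamma+t\Delta)\Big|_{t=0}=-\mathbb E[\Sigma_\Gamma\Delta\Sigma_\Gamma].$$
The derivative of $J$ in direction $\Delta$ is therefore $\frac12\mathbb E\operatorname{tr}(\Gamma\Sigma_\Gamma\Delta\Sigma_\Gamma)\ge0$. Thus $J$ is nondecreasing in the semidefinite order, $0\le J\le I$, and
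$$\frac{d}{dt}J(t\Gamma)=\frac{K(t\Gamma)}{2t}=-\frac t2\,\frac{d}{dt}\operatorname{tr}(\Gamma M(t\Gamma)).\tag{4}$$
For a uniform schedule $\Gamma_k=\gamma_k\mathrm{Id}$, integration by parts gives
$$B_k=\tfrac12\int_{\gamma_k}^{\gamma_{k+1}}(\gamma_{k+1}-\gamma)\,|m'(\gamma)|\,d\gamma.\tag{5}$$

The first lemma is [12, Corollary 1] with an initial step added.

**Lemma 1.** *With $L_\varepsilon=L+\max\{0,\ln(1/\varepsilon)\}$, we have $N_{\rm u}(\varepsilon)\le3L_\varepsilon+4L_\varepsilon J_*/\varepsilon$.*

*Proof.* The first step goes to $\gamma_1=\min\{\gamma_*,\min(\varepsilon,1)/\tau\}$ and costs at most $\gamma_1\tau/2\le\varepsilon/2$. Then take $N'=\lceil\max\{L_\varepsilon,4L_\varepsilon J_*/\varepsilon\}\rceil$ geometric steps. Their ratio $\varrho$ satisfies $\varrho-1\le e^{L_\varepsilon/N'}-1\le2L_\varepsilon/N'$. In (5) we have $\gamma_{k+1}-\gamma\le(\varrho-1)\gamma$, so by (4) these steps cost at most $(\varrho-1)J_*\le\varepsilon/2$. ∎

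**Lemma 2.** *Every schedule satisfies $J_*^2\le2N\mathcal GK_*$.*

*Proof.* The tangent plane of $I$ at $\Gamma$ is
$$T_\Gamma(\Gamma')=J(\Gamma)+\tfrac12\operatorname{tr}(M(\Gamma)\Gamma'),$$
and $T_\Gamma\ge I$ by concavity. Also $B_k=T_{\Gamma_k}(\Gamma_{k+1})-I(\Gamma_{k+1})$.

Fix $0<\lambda<1$ and write $\Gamma=\Gamma_{k+1}$. The inequalities $I(\lambda\Gamma)\le T_{\Gamma_k}(\lambda\Gamma)$ and $I(\Gamma)\le T_{\lambda\Gamma}(\Gamma)$ read
$$I(\lambda\Gamma)\le(1-\lambda)J(\Gamma_k)+\lambda I(\Gamma)+\lambda B_k,$$
$$I(\lambda\Gamma)\ge(1-\lambda)J(\lambda\Gamma)+\lambda I(\Gamma).$$
With $\lambda=1/(1+\theta)$, they give $J(\lambda\Gamma)\le J(\Gamma_k)+B_k/\theta$. By (4),
$$J(\Gamma)-J(\lambda\Gamma)\le\tfrac12K_*\ln(1+\theta)\le\tfrac12K_*\theta.$$
Summing over $k$ yields $J_*\le\mathcal G/\theta+NK_*\theta/2$. Optimize over $\theta>0$. ∎

### A.2 The slope inequality

*Proof of Theorem 4.* Put $S=\Gamma^{1/2}X$ and $Y=S+Z$, with $Z$ standard Gaussian. Observing $Y$ is equivalent to observing $Y_\Gamma$. Let $\Sigma=\operatorname{Cov}(S|Y)$, so that $K(\Gamma)=\mathbb E\operatorname{tr}\Sigma^2$. The Jacobian of $y\mapsto\mathbb E[S|Y=y]$ is $\Sigma$.

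Take another independent standard Gaussian $Z'$ and define
$$V=S-\mathbb E[S|Y],\qquad \tilde V=S-\mathbb E[S|Y+Z'],\qquad U=\frac{Z-Z'}{\sqrt2}.$$
The vector $U$ is standard Gaussian and independent of $(S,Z+Z')$. The residual $\tilde V$ is a function of this pair.

Holding the pair fixed, we have $\nabla_U|V|^2=-\sqrt2\,\Sigma V$. Gaussian integration by parts gives
$$\mathbb E\big[|V|^2\,U\cdot\tilde V\big]=-\sqrt2\,\mathbb E[V^\top\Sigma\tilde V]=-\sqrt2\,K(\Gamma).$$
The last equality holds because $\tilde V-V$ is a function of $(Y,Z')$ and $\mathbb E[V|Y,Z']=0$. Independence also gives $\mathbb E[|\tilde V|^2\,U\cdot\tilde V]=0$. Subtracting and applying Hölder's inequality,
$$\sqrt2\,K(\Gamma)=\mathbb E\big[(|\tilde V|^2-|V|^2)\,U\cdot\tilde V\big]\le\|\tilde V-V\|_2\,\|\tilde V+V\|_4\,\|U\cdot\tilde V\|_4.$$

The observation $Y+Z'$ has SNR matrix $\Gamma/2$. By orthogonality and (4),
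$$\|\tilde V-V\|_2^2=\operatorname{tr}\big(\Gamma(M(\Gamma/2)-M(\Gamma))\big)\le4J(\Gamma).$$
Let $\bar F=\max\{F(\Gamma),4F(\Gamma/2)\}$. Both $\|V\|_4$ and $\|\tilde V\|_4$ are at most $\bar F^{1/4}$, and $\|U\cdot\tilde V\|_4=3^{1/4}\|\tilde V\|_4$. Hence $K(\Gamma)^2\le8\sqrt3\,J(\Gamma)\bar F$, and $32\sqrt3<56$. ∎

### A.3 The gap controls the fourth moment

Call a real random variable $E$ *light* if $\mathbb Ee^E\le1$. Markov's inequality then gives $\|E_+\|_2\le\sqrt2$.

Let $\iota_\Gamma$ be the information density of $(X,Y_\Gamma)$, that is, the logarithm of the posterior-to-prior ratio at $X$. The next lemma uses a Hellinger-affinity argument of the kind familiar from posterior contraction [17].

**Lemma 3.** *For every $\Gamma\succeq0$,*
$$\sqrt{F(\Gamma)}\le8\|(\iota_\Gamma)_+\|_2+12\qquad\text{and}\qquad\sqrt{F(\Gamma)}\le8\|(\iota_\Gamma)_+\wedge2d\|_2+C\sqrt d.$$

*Proof.* Keep $S$ and $Y$ from A.2. Draw $S'$ from the posterior given $Y$, conditionally independently of $S$, and put $R=|S-S'|^2$. Jensen's inequality gives $F(\Gamma)\le\mathbb ER^2$.

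Let $\iota,\iota'$ be the information densities of $(S,Y)$ and $(S',Y)$. Each has the law of $\iota_\Gamma$. If $\nu$ is the law of $S$ and $\varphi$ is the standard Gaussian density, then
$$\mathbb Ee^{R/8-(\iota+\iota')/2}=\iiint e^{|s-s'|^2/8}\sqrt{\varphi(y-s)\varphi(y-s')}\,dy\,\nu(ds)\,\nu(ds')=1.$$
So $R=4\iota+4\iota'+8E$ with $E$ light. This proves the first bound, and also gives
$$\|R\wedge8d\|_2\le8\|\iota_+\wedge2d\|_2+12.$$
Finally, $R\le2|Y-S|^2+2|Y-S'|^2$, and both differences are standard Gaussian. The variance of a chi-square variable then gives $\|(R-8d)_+\|_2\le4\sqrt{2d}$. ∎

**Lemma 4.** *If some schedule has $N$ steps and gap $\mathcal G$, then $F(\Gamma)\le CdN(1+\mathcal G)$ for all $0\preceq\Gamma\preceq\gamma_*\mathrm{Id}$.*

*Proof.* On the exact chain (1), define
$$e_k=\Delta_k^{1/2}(X-\hat x_k(Y_k)),\qquad A=\sum_k|e_k|^2,\qquad\Theta=\sum_ke_k\cdot\xi_k.$$
Each $e_k$ is determined by $X,\xi_0,\dots,\xi_{k-1}$. Hence $\theta\Theta-\theta^2A/2$ is light for every real $\theta$.

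*Step 1: $A$ bounds the information density.* The information density of $(X,O)$ is
$$\iota_*=\ln\frac{p(O|X)}{q(O)}+\ln\frac{q(O)}{p(O)}=A+\Big(\Theta-\frac A2\Big)+\ln\frac{q(O)}{p(O)}.$$
The last two terms are light. We can generate $Y_\Gamma$ from $Y_N$ and fresh noise $\xi$ as
$$Y_\Gamma=\gamma_*^{-1}\Gamma Y_N+(\Gamma-\Gamma^2/\gamma_*)^{1/2}\xi.$$
Then $e^{\iota_\Gamma-\iota_*}$ is the ratio at $X$ of the posterior given $Y_\Gamma$ to the posterior given $(O,Y_\Gamma)$. Its expectation is one, so $\iota_\Gamma-\iota_*$ is light too. Therefore
$$\|(\iota_\Gamma)_+\wedge2d\|_2\le\|A\wedge2d\|_2+3\sqrt2.\tag{6}$$

*Step 2: a large $A$ is visible in the path.* The statistic
$$T=\sum_k|O_k-\Delta_k^{1/2}\hat x_k(Y_k)|^2-Nd$$
is a function of $O$. Under $\mathbb Q$ it is a centred chi-square variable with $Nd$ degrees of freedom. Hence $\mathbb Q(T>t)\le e^{-t^2/(8Nd)}$ for $0\le t\le Nd$, which implies
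$$\mathbb E_{\mathbb Q}\exp\frac{(T_+\wedge d)^2}{16Nd}\le2.$$
The variational formula for KL divergence gives
$$\mathbb E_{\mathbb P}(T_+\wedge d)^2\le16Nd(\mathcal G+\ln2).$$

On the exact chain, $T=A+2\Theta+\chi$, where $\chi=\sum_k|\xi_k|^2-Nd$ has $\|\chi\|_2=\sqrt{2Nd}$. With the light variable $E=-\Theta/2-A/8$, this becomes $A=2T+8E-2\chi$. Consequently
$$\|A\wedge2d\|_2\le2\|T_+\wedge d\|_2+8\|E_+\|_2+2\|\chi\|_2\le C\sqrt{dN(1+\mathcal G)}.$$
Combine this with (6) and Lemma 3. ∎

### A.4 The upper bound on the speed-up

*Proof of Theorem 3.* Let $r_k=\operatorname{rank}\Delta_k$ and $a_k=I(\Gamma_{k+1})-I(\Gamma_k)=I(X;O_k|Y_k)$. Steps with $r_k=0$ can be ignored. The Gaussian maximum-entropy bound and Jensen's inequality give
$$a_k\le\frac{r_k}2\ln\Big(1+\frac{\operatorname{tr}(\Delta_kM(\Gamma_k))}{r_k}\Big).$$
Thus $B_k\ge\frac{r_k}2(e^{2a_k/r_k}-1)-a_k\ge a_k^2/r_k$. By Cauchy–Schwarz, $I_*^2\le\mathcal G\sum_kr_k\le\mathcal GW$. Also $W\le dN$ and $J_*\le I_*$.

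For the second bound, Theorem 4, Lemma 4 and the monotonicity of $J$ give $K_*^2\le CJ_*dN(1+\mathcal G)$. Lemma 2 then yields
$$J_*^4\le4N^2\mathcal G^2K_*^2\le CJ_*\,dN^3\mathcal G^2(1+\mathcal G).$$
Divide by $J_*$ and take cube roots. ∎

*Proof of Theorem 1.* Apply Theorem 3 to a schedule that attains $N_{\rm nu}(\varepsilon)$. For $\varepsilon\ge1$ it gives
$$J_*/\varepsilon\le CN_{\rm nu}\min\{d^{1/3},\sqrt{d/\varepsilon}\}.$$
For $\varepsilon<1$ it gives $J_*/\varepsilon\le CN_{\rm nu}(d/\varepsilon)^{1/3}$. Insert these bounds in Lemma 1.

For work, use $J_*\le\sqrt{\varepsilon W_{\rm nu}}$ and $W_{\rm nu}\ge d$. Lemma 1 gives
$$W_{\rm u}\le3Ld+4Ld\sqrt{W_{\rm nu}/\varepsilon}\le7L\sqrt{d/\varepsilon}\;W_{\rm nu}.\qquad∎$$

### A.5 Log-concave data

*Proof of Theorem 5.* The growth estimate below follows the method of Chen [19] and Guan [20]. Fix $\Gamma$ and observe the log-concave vector $S=\Gamma^{1/2}X$ at scalar SNR $t$. Let $\Sigma_t$ be its posterior covariance, $\mathcal T_t$ its posterior third central moment tensor, and $g(t)=\mathbb E\operatorname{tr}\Sigma_t^2$. Itô's formula for stochastic localization [18] gives
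$$g'(t)=\mathbb E|\mathcal T_t|^2-2\,\mathbb E\operatorname{tr}\Sigma_t^3.$$

Fix a posterior and let $V$ be its centred variable. Use an eigenbasis of $\Sigma_t$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Let $A_k$ be the matrix with entries $\mathcal T_{ijk}$ for $i,j\le k$, and zeros elsewhere. The posterior is $t$-strongly log-concave, so its Poincaré constant is at most $1/t$. In Frobenius norm,
$$|A_k|^2=\mathbb E[V_k\,V^\top A_kV]\le\sqrt{\lambda_k\operatorname{Var}(V^\top A_kV)}\le2\lambda_k|A_k|/\sqrt t.$$
By symmetry of the tensor, $|\mathcal T_t|^2\le3\sum_k|A_k|^2\le12\operatorname{tr}\Sigma_t^2/t$.

It follows that $g(t)\ge t^{12}g(1)$ for $t\le1$. By (4),
$$J(\Gamma)=\tfrac12\int_0^1tg(t)\,dt\ge K(\Gamma)/28.$$
Thus $K_*\le28J_*$, and Lemma 2 gives $J_*\le56N\mathcal G$. Apply Lemma 1. ∎

### A.6 The extremal construction

*Proof of Proposition 1.* Put $H=h\ln2$. Draw the codewords $v(\omega)$ independently from $\mathcal N(0,\mathrm{Id}/n)$. For $0\le x\le3H$, define
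$$s(x)=n(e^{2x/n}-1),\qquad z=\frac{x-H}{\sqrt H},\qquad\gamma_*=4^\ell s(3H).$$
Since $n\ge H$, we have $2\le s'(x)\le2e^6$.

Before its last step, our schedule uses only matrices $4^\ell s(x)\mathrm{Id}_n\oplus0$. These amount to observing $Y=\sqrt{s(x)}\,v(\omega)+Z$. Let $f(x)$ be the mutual information $I(\omega;Y)$ and $\mu(x)$ the MMSE of $v(\omega)$, both averaged over the code.

Then $\mu$ is nonincreasing and $f'=s'\mu/2$. The best linear estimator gives $\mu(x)\le e^{-2x/n}$. Hence $r(x):=\min(x,H)-f(x)\ge0$. The averaged cost of a step from $x$ to $x'$ is
$$\tfrac12(s(x')-s(x))\mu(x)-f(x')+f(x)\le C(x'-x)(\mu(x)-\mu(x')).\tag{7}$$

*Step 1: the transition has width $\sqrt H$.* We use the standard random-coding argument (see [21]). Let $\iota$ be the information density of $(v(\omega),Y)$ for the Gaussian input law. Its mean is $x$. Jensen's inequality over the other codewords gives
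$$f(x)\ge-\mathbb E\ln(e^{-\iota}+e^{-H}).$$
So $r(x)\le\mathbb E\ln(1+e^{\pm(\iota-H)})$, with the plus sign if $x\le H$ and the minus sign otherwise.

The variable $\iota-x$ has the law of $\sqrt\rho\sum_{i\le n}G_iG_i'$, for independent standard Gaussians $G_i,G_i'$ and $\rho=1-e^{-2x/n}$. For $0<\theta\le1/2$,
$$\mathbb Ee^{\pm\theta(\iota-x)}=(1-\theta^2\rho)^{-n/2}\le e^{2\theta^2x}.$$
Use $\ln(1+e^y)\le e^{\theta y}/\theta$ with $\theta=\max(1,|z|)/(12\sqrt H)\le1/6$. This gives
$$r(x)\le14\sqrt H\,e^{-z^2/24}.\tag{8}$$

For $z\ge1$, integrate $f'=s'\mu/2$ over $[x-\sqrt H,x]$ and use the monotonicity of $\mu$. We get $\sqrt H\mu(x)\le r(x-\sqrt H)$. For $z\le-1$, integrate over $[x,x+\sqrt H]$ and use $f(x)\le x$. We get
$$\sqrt H\,e^{2(x+\sqrt H)/n}\mu(x)\ge\sqrt H-r(x+\sqrt H).$$
By (8), therefore,
$$\begin{aligned}\mu(x)&\le14e^{-(z-1)^2/24}&&(z\ge1),\\ 0\le e^{-2x/n}-\mu(x)&\le2\sqrt H/n+14e^{-(|z|-1)^2/24}&&(z\le-1).\end{aligned}\tag{9}$$

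*Step 2: the schedule.* Put $z_0=\lceil8\sqrt{\ln H}\rceil+1$ and $w=z_0\sqrt H$. For large $H$, we have $w\le H$ and $z_0^3\le H$. The schedule has four parts.

**Before the transition.** Divide $[0,H-w]$ into $N_0$ equal steps of length $\delta$. For each of them,
$$\tfrac12(s(x+\delta)-s(x))\mu(x)\le\tfrac n2(e^{2\delta/n}-1)\le\delta+C\delta^2/n.$$
Their total cost is at most $CH^2/(nN_0)+r(H-w)$. By (8), the last term tends to zero as $H\to\infty$.

**During the transition.** There are two options on $[H-w,H+w]$. The first takes $N_1$ equal steps, which cost at most $Cw/N_1$ by (7).

The second divides each of the two intervals $j\le|z|\le j+1$, for $0\le j<z_0$, into $\lceil N_1/(j+1)^2\rceil$ equal steps. This uses at most $4N_1+2z_0$ steps. By (9), the drop of $\mu$ across such an interval is at most $C(e^{-(j-1)^2/24}+\sqrt H/n)$. For $j=0$ this follows from $\mu\le1$. By (7), the total cost is at most
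$$\frac{C\sqrt H}{N_1}\sum_{j<z_0}(j+1)^2\Big(e^{-(j-1)^2/24}+\frac{\sqrt H}n\Big)\le\frac C{N_1}\Big(\sqrt H+\frac{H^2}n\Big).$$

**After the transition.** One step from $H+w$ to $3H$ costs at most $CH\mu(H+w)\le C/H$.

**The last step.** Raise all remaining coordinates from SNR zero to $\gamma_*$. The most likely value of $\omega$ given $Y$ is wrong with probability at most the conditional entropy of $\omega$. This entropy has average $r(3H)$. Since $|u(\omega)|^2\le b/3$, the averaged cost is at most
$$\gamma_*b\,r(3H)\le C4^\ell H^{5/2}e^{-H/6}\le CH^{5/2}e^{-H/12}.$$
Here we used $4^\ell=e^{2H/b}$ and $b\ge24$.

Choose $N_0$, $N_1$ and the better option so that the averaged gap is at most $\varepsilon/3$. For large $h$, this is possible with the number of steps stated in (ii). By Markov's inequality, some code has both $\mathcal G\le\varepsilon$ and $\mathbb E|v(\omega)|^2\le3$. Fix this code. It has $\tau\le b+1$, so $\gamma_*\tau\le C4^\ell h^2$.

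*Step 3: uniform schedules.* Fix a sign $\omega_{ji}$ and condition on all the others. Then $X$ takes two equally likely values, at some distance $2a$, and
$$\mathbb Ea^2\le4^{-j}+4^{-\ell}\,\mathbb E|v(\omega)|^2\le4^{1-j}.$$
If $\gamma\le4^j$, then $\gamma a^2\le8$ with probability at least $1/2$. A sign observed at SNR at most $8$ has MMSE bounded below by a positive constant. Conditioning can only reduce the MMSE, so
$$\mathbb E\operatorname{Var}(u_{ji}|Y_{\gamma\mathrm{Id}})\ge c4^{-j}.$$

For $4^{j-1}\le\gamma\le4^j$, keep only these $b$ diagonal entries in $|m'(\gamma)|=\mathbb E\operatorname{tr}\Sigma_{\gamma\mathrm{Id}}^2$ and apply Jensen's inequality. We obtain
$$|m'(\gamma)|\ge cb/\gamma^2\qquad(1\le\gamma\le4^\ell).\tag{10}$$
Since $\gamma_*\ge4^\ell$, equations (4) and (10) give $J_*\ge cb\ell$.

Now take any uniform schedule. Let $t_k$ be the logarithmic length of $[\gamma_k,\gamma_{k+1}]\cap[1,4^\ell]$, so that $\sum_kt_k=\ell\ln4$. By (5) and (10),
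$$B_k\ge cb(e^{t_k}-1-t_k)\ge cbt_k^2/2.$$
Cauchy–Schwarz gives $\mathcal G\ge cb\ell^2/N$, which proves (i). ∎

### A.7 Sharpness

*Proof of Theorem 2.* Take $\ell=\lfloor\Lambda/3\rfloor$. Since $\Lambda\ge5\ln d$, Proposition 1 gives $\gamma_*\tau\le Ce^{0.9\Lambda}$. Hence $L\le\Lambda$ for large $d$. In both parts we choose a target $h^\circ\ge\sqrt d/4$ and set $b=\lfloor h^\circ/\ell\rfloor$. Then $b\ge24$ and $h^\circ/2\le h\le h^\circ$.

(a) Take $h^\circ=\frac14\max\{d^{2/3},\sqrt{d\varepsilon}\}$ and $n=\lfloor d/4\rfloor$. Both $h^2/n$ and $\sqrt h$ are at most $C\max\{d^{1/3},\varepsilon\}$. Proposition 1 gives
$$N_{\rm u}\ge\frac{c\Lambda}{\varepsilon}\max\{d^{2/3},\sqrt{d\varepsilon}\},\qquad N_{\rm nu}\le C\Big(\max\{d^{1/3}/\varepsilon,1\}+\sqrt{\ln d}\Big).$$
The last term is absorbed when $\varepsilon\le d^{1/3}/\ln d$. When $\varepsilon\ge d^{1/3}\ln d$, we have $\sqrt{h\ln h}\le\varepsilon$, and the other entry of the minimum in (ii) gives $N_{\rm nu}\le C$. In the remaining window we lose at most a factor $C\sqrt{\ln d}$. Taking the ratio proves (a).

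(b) Take $h^\circ=\frac14\sqrt{d\varepsilon}$ and $n=h$. The schedule in (ii) has $N\le C(1+h/\varepsilon)$, so $W_{\rm nu}\le hN+d\le Cd$. On the other hand,
$$W_{\rm u}=dN_{\rm u}\ge cd\,\Lambda\sqrt{d/\varepsilon}.\qquad∎$$

*Proof of Corollary 1.* For discrete data, $\iota_\Gamma\le\ln(1/p(X))$ and $J(\Gamma)\le H$. Apply Theorem 4 and the first bound of Lemma 3, noting that $K(\gamma\mathrm{Id})=\gamma^2|m'(\gamma)|$. If there are at most $2^h$ atoms, then $\ln(1/p(X))-h\ln2$ is light. This gives the bound $Ch^{3/2}$.

For optimality, use Proposition 1 with $\varepsilon=1$ and $n\ge h^{3/2}$. Then $J_*\ge ch$ and $N\mathcal G\le C\sqrt h$. By Lemma 2, some $\Gamma$ has $K(\Gamma)\ge ch^{3/2}$. The vector $\Gamma^{1/2}X$ has at most $2^h$ atoms, and the derivative of its MMSE at SNR one is $-K(\Gamma)$. ∎
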